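# Which Tasks Are Worth Labeling? Optimal Task Selection in Linear Meta-representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-representation learning combines many small tasks to find a shared low-dimensional representation. A known variant of alternating minimization filters these tasks by the conditioning of their inputs, without looking at their labels. This raises a question: how many labels can the best such filter save? We answer it for a rank-$r$ linear representation in $d$ dimensions, when a learner sees $N$ unlabeled tasks with $m$ Gaussian examples each and adaptively labels $t$ of them. A task is worth $h(m-h)$, where $h$ is the number of degrees of freedom of ridge regression on its features. Beyond a burn-in, selecting by this score attains the minimax error over all adaptive strategies, up to constants independent of $d,r,m,t,N$ and the noise level. For $m\ge 2r$, no selection rule gains more than a constant factor. For $m\le r$, where every representation interpolates every task, the useful tasks are the nearly singular ones, and at fixed rank we determine the trade-off between labels and pool size explicitly. Without noise, $O(d\log(1/\varepsilon)\log\log(1/\varepsilon))$ labeled tasks give error $\varepsilon$, even with one example per task. Every non-adaptive rule needs polynomially many in $1/\varepsilon$.

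## 1 Introduction

In few-shot learning, unlabeled tasks are often plentiful and annotation is the main expense. A learner that wants a shared representation may therefore inspect many tasks and pay for only a few.

The standard model for studying such representations consists of linear regression tasks whose parameters lie in a common $r$-dimensional subspace of $\mathbb R^d$. For this model, Thekumparampil, Jain, Netrapalli and Oh [1] analyze AltMinGD, which alternates between fitting a linear head to each task and taking a gradient step on the representation $U$. They also introduce AltMinGD-S, which keeps a task only if its features under the current $U$ are well conditioned. Their purpose is to remove a $\log t$ requirement on the number of examples per task.

That filter never uses the labels of the task it judges, so it could be applied before the labels are bought. We ask *which filter is best, and how much it can save.*

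**Contributions.** We identify a score for a task and give an efficient algorithm, RidgeGD-S, that labels the highest-scoring tasks. We show that its error is optimal among all adaptive strategies (Theorem 1).

We then evaluate this error when $m\le r$, a regime where the least-squares objective of [1] vanishes at almost every $U$. For fixed $r$, noise level $\sigma$ and $k=r-m+1$, the minimax squared error is of order

$$
d\Big/\int_d^t\frac{du}{\sigma^2+(u/N)^{2/k}}
$$

(Theorem 2). For example, take $m=r$ and $\sigma=0$. Then about $d\log N$ well-chosen tasks give error $O(d/N)$, and labeling the entire pool does no better. For every $m\le r$, adaptive selection is exponentially more label-efficient than non-adaptive selection in the noiseless case (Corollary 3).

The upper bound rests on an exact identity. Under any selection rule that depends only on the singular values of the features, the gradient computed from a ridge head has mean proportional to a principal component update. Even extreme selection therefore causes no bias, and no sample splitting within a task is needed. The same score controls the mean of this gradient, its variance, and the Fisher information of the task.

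**Notations:** $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. For $A\in\mathbb R^{m\times r}$ with $m\le r$, $\varsigma(A)$ is the smallest of its $m$ singular values. Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants. They depend only on $\kappa,\beta$ from Assumption 2, unless we say that $r$ is fixed. We write $\Lambda(x)=\log(ex)\log\log(e^ex)$ for $x\ge1$.

### 1.1 Related work

**Linear representation learning.** The guarantees for alternating methods in [1, 3] vanish with the noise, but need $m$ to be at least of order $r^2$. Moment and spectral estimators [2, 4] and trace-norm regularization [7] allow very small $m$, but their error bounds do not vanish with the noise. Sharp rates at constant noise appear in [4, 5], and a near-optimal first-order method in [6]. The information that tasks carry about the subspace is also studied in [8]. To our knowledge, none of this work lets the learner choose tasks by their inputs. We make no claim of novelty for the case $N=t$, where there is nothing to select.

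**Active learning.** Chen, Du and Jamieson [9] allocate samples among source tasks according to their relevance to a target. Our tasks have a fixed small size, and nothing is known about a head before its task is labeled.

Three earlier ideas are close to ours. Margin-based active learning obtains logarithmic label complexity by querying in shrinking bands [10]. Chaudhuri, Kakade, Netrapalli and Sanghavi [11] select examples by Fisher information at a pilot estimate. Chaudhuri, Jain and Natarajan [12] query points where a linear noise scale is small, which resembles our case $m=r=1$. Here the bands surround the rank-deficient feature matrices, and we obtain matching bounds in both the label budget and the pool size.

**Tools.** Ridge heads are used in practice by R2D2 [13]. Our expected update is Oja's subspace rule [14]. We also use a standard median-of-means device [15] and the log-Sobolev bound on mutual information of [16].

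## 2 Problem Formulation: Meta-learning from an Unlabeled Pool

Throughout, $d\ge 2r$, $1\le m\le d$, $t\le N$ and $0\le\sigma\le1$.

**Assumption 1.** *Let $U^*\in\mathbb R^{d\times r}$ have orthonormal columns. Task $i\in\{1,\dots,N\}$ has inputs $X_i\in\mathbb R^{m\times d}$, a head $v_i\in\mathbb R^r$, and labels*

$$
y_i=X_iU^*v_i+\sigma z_i .
$$

*The entries of $X_i$ and $z_i$ are i.i.d. standard Gaussian. The heads are i.i.d. from an unknown law. Inputs, heads and noise are independent.*

**Assumption 2.** *The heads satisfy*

$$
I\preceq r\,\mathbb E[vv^\top]\preceq\kappa I,\qquad \mathbb E\langle a,v\rangle^4\le\beta\|a\|^4/r^2\quad\text{for all }a\in\mathbb R^r .
$$

The first condition is the task diversity condition of [1], with its smallest eigenvalue normalized. The second replaces incoherence. It holds with $\beta=3$ for $v\sim\mathcal N(0,I/r)$, and with $\beta=\mu\kappa r$ if $\|v\|^2\le\mu$. We fix $\kappa\ge2$ and $\beta\ge12$.

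A *learner* knows $r,\sigma,\kappa,\beta$ and sees all the inputs. It requests the label vectors of at most $t$ tasks, each request depending arbitrarily on earlier answers. It returns an orthonormal $U\in\mathbb R^{d\times r}$, with error

$$
\operatorname{dist}(U,U^*)=\|(I-UU^\top)U^*\|_F/\sqrt r .
$$

The *minimax error* $\varepsilon^*(t,N)$ is the infimum of those $\varepsilon$ that some learner achieves with probability at least $3/4$ on every instance satisfying Assumptions 1 and 2.

## 3 Alternating ridge regression and gradient descent

### 3.1 The score of a task

For a feature matrix $A\in\mathbb R^{m\times r}$ and a scale $s>0$, define

$$
H=AA^\top(AA^\top+rs^2I)^{-1},\qquad h=\operatorname{tr}H,\qquad \phi_s(A)=h(m-h). \tag{1}
$$

The matrix $H$ is the hat matrix of ridge regression. The score $\phi_s$ multiplies the degrees of freedom spent on fitting the head by those left over for checking the representation. We also use

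$$
w_s(A)=\phi_s(A)+\operatorname{tr}(H-H^2)\in[\phi_s(A),\,2\phi_s(A)].
$$

For standard Gaussian $A$, the score has a continuous law because it is a nonconstant analytic function of $A$. Let $Q_s(u)$ be its upper quantile, so that $\mathbb P(\phi_s\ge Q_s(u))=u$. The total worth of the best fraction $t/N$ of the pool is

$$
\Phi(s)=N\int_0^{t/N}Q_s(u)\,du=t\,\mathbb E\big[\phi_s\mid\phi_s\ge Q_s(t/N)\big]. \tag{2}
$$

### 3.2 Subset selection

The algorithm treats its current error as additional noise. Given a target $\varepsilon$, put

$$
q=1-\frac1{4\kappa},\qquad \varepsilon_j=\varepsilon q^{-j},\qquad s_j^2=\sigma^2+\varepsilon_j^2 .
$$

Let $J$ be the largest $j\ge0$ with $\varepsilon_j\le1/\sqrt{2r}$, or $0$ if there is none. For $1\le j\le J$ and a large constant $C_1$, set

$$
\tau_j=Q_{s_j}(t/N),\qquad W_j=\mathbb E[w_{s_j}\mid\phi_{s_j}\ge\tau_j],
$$

$$
b_j=\big\lceil48\log(1+\min\{j,J+1-j\})\big\rceil,\qquad n_j=\Big\lceil \frac{C_1dr^2\,t\,s_j^2}{\varepsilon_j^2\,\Phi(s_j)}\Big\rceil .
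$$

These numbers do not depend on the data, and we regard them as precomputed.

---

**Algorithm 1** RidgeGD-S

1. Label the first $\lfloor t/2\rfloor$ tasks and take one example $(x,y)$ from each. Let $U$ hold the top $r$ eigenvectors of $\sum\min\{y^2,2\beta+1\}\,xx^\top$.
2. For $j=J,J-1,\dots,1$:
   - Scan unused tasks until $b_jn_j$ of them satisfy $\phi_{s_j}(X_iU)\ge\tau_j$. Label these. If the pool runs out, return $U$.
   - For each of them compute
$$
\hat v_i=\arg\min_v\ \|y_i-X_iUv\|^2+rs_j^2\|v\|^2,\qquad g_i=(I-UU^\top)X_i^\top(y_i-X_iU\hat v_i)\hat v_i^\top .
$$
   - Split them into $b_j$ blocks, and form $\frac{r^2}{n_jW_j}\sum g_i$ in each block. Let $\widehat G$ be the median of these matrices.
   - Set $U\leftarrow\mathrm{QR}(U+\widehat G/\kappa)$.
3. Return $U$.

---

The median is the block estimate that minimizes the radius of a Frobenius ball around it containing more than half of the block estimates.

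**Run-time:** Scoring a task and computing its gradient take $O(mdr)$ operations, and each task is scanned at most once. Initialization needs one eigendecomposition. Each iteration adds one median and one QR decomposition.

## 4 Statistical guarantees

Our first result shows that $\Phi$ determines the minimax error, uniformly in the rank and the task size.

**Theorem 1.** *Let $\sigma>0$ and $N\le e^d$. Then*

$$
\varepsilon^*(t,N)^2\ge c\min\Big\{1,\frac{\sigma^2dr^2}{\Phi(\sigma)}\Big\}. \tag{3}
$$

*If also $t\ge Cdr^3$ and $\Phi(s)\ge Cdr^2\Lambda(1/\sigma)$ for all $s\in[\sigma,2]$, then*

$$
\varepsilon^*(t,N)^2\asymp\frac{\sigma^2dr^2}{\Phi(\sigma)},
$$

*and RidgeGD-S attains this error.*

**Remark 1 (Which tasks to keep):** We always have $h<\min\{m,r\}$. If $m\ge2r$, the score increases with $h$, so it disfavors small singular values, as AltMinGD-S does. If $m<2r$ and $s$ is small, a typical task has $h>m/2$, and the preference reverses. For $m\le r$, a well-conditioned task has score close to zero. A nearly singular task predicts that some combination of its labels is almost zero, and that prediction tests the representation.

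**Remark 2 (No gain for large tasks):** For $m\ge r$ and $s\le2$, Cauchy–Schwarz gives

$$
\mathbb Eh\ge\frac{(\mathbb E\operatorname{tr}AA^\top)^2}{\mathbb E\operatorname{tr}(AA^\top)^2+rs^2\,\mathbb E\operatorname{tr}AA^\top}\ge\frac{mr}{m+5r+1}\ge\frac r7 .
$$

Hence $tmr/14\le\Phi(s)\le tmr$ when $m\ge2r$. Theorem 1 then gives $\varepsilon^*\asymp\sigma\sqrt{dr/(mt)}$. This is the rate in [1], and even a pool of size $e^d$ does not improve it.

For small tasks, selection changes the rate. The next result includes the noiseless case.

**Theorem 2.** *Fix $r$, so that constants may depend on it. Let $1\le m\le r$ and $k=r-m+1$. Suppose that $Cd\,\Lambda(N/d)\le t\le N\le e^d$. Then $\varepsilon^*(t,N)\asymp\rho$, where*

$$
\rho^2=d\Big/\int_d^t\frac{du}{\sigma^2+(u/N)^{2/k}} . \tag{4}
$$

*RidgeGD-S attains this error. Explicitly,*

$$
\rho^2\asymp
\begin{cases}
\dfrac{\sigma^2d}{t}+\dfrac{\sigma d}{N}+\dfrac{d^2}{N^2}, & m=r,\\[3mm]
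\dfrac dN\Big/\log\dfrac{t+\sigma^2N}{d+\sigma^2N}, & m=r-1,\\[3mm]
\dfrac dt\Big(\sigma^2+(t/N)^{2/k}\Big), & m\le r-2.
\end{cases} \tag{5}
$$

*The condition $N\le e^d$ is needed only for the lower bound when $\sigma>0$.*

**Remark 3 (Unlabeled tasks replace missing examples):** Once $N\ge t\sigma^{-k}$, the error is of order $\sigma\sqrt{d/t}$. This is the rate for tasks with $r+1$ examples. Each missing example can thus be offset by enlarging the pool by a factor $1/\sigma$.

**Corollary 3.** *Fix $r$, and let $1\le m\le r$, $\sigma=0$ and $\varepsilon\le c$. RidgeGD-S reaches error $\varepsilon$ with $O(d\Lambda(1/\varepsilon))$ labeled tasks from a pool of size $O(d\varepsilon^{-k})$. A learner that chooses all its tasks before seeing any label needs, whatever the pool size,*

$$
t\ge \frac{cd}{\varepsilon}\ \ (m=r),\qquad t\ge\frac{cd}{\varepsilon^2\log(1/\varepsilon)}\ \ (m=r-1),\qquad t\ge\frac{cd}{\varepsilon^2}\ \ (m\le r-2).
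$$

**Remark 4 (Growing rank):** A large deficit $k$ requires an exponentially large pool. The trace of $(AA^\top)^{-1}$ is a sum of $m$ variables with law $1/\chi_k^2$. For $k\ge4$, each has $L^{k/4}$ norm at most $C/k$. Since $\phi_\sigma\le mr\sigma^2\operatorname{tr}(AA^\top)^{-1}$, Hölder's inequality in (2), together with (3), gives

$$
\varepsilon^*(t,N)^2\ge c\min\Big\{1,\frac{drk}{m^2t}\Big(\frac tN\Big)^{4/k}\Big\}
$$

for $N\le e^d$. Here $c$ is independent of $r$ and of $\sigma>0$. This error floor drops by only a constant factor while $\log(N/t)=O(k)$.

### 4.1 Sample complexity comparison

Table 1 compares label costs in the noiseless setting with $m\le r$.

**Table 1:** Labeled tasks needed for error $\varepsilon$, with $r=O(1)$, $m\le r$ and $\sigma=0$.

| Method | $m=r$ | $m=r-1$ | $m\le r-2$ |
|---|---|---|---|
| AltMinGD, AltMinGD-S [1] | not covered | not covered | not covered |
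| Moment and spectral methods [2, 4] | $\widetilde O(d/\varepsilon^2)$ | $\widetilde O(d/\varepsilon^2)$ | $\widetilde O(d/\varepsilon^2)$ |
| Any non-adaptive selection (Corollary 3) | $\Omega(d/\varepsilon)$ | $\Omega\big(d/(\varepsilon^2\log\frac1\varepsilon)\big)$ | $\Omega(d/\varepsilon^2)$ |
| RidgeGD-S (Corollary 3) | $O(d\Lambda(1/\varepsilon))$ | $O(d\Lambda(1/\varepsilon))$ | $O(d\Lambda(1/\varepsilon))$ |

## 5 Conclusion

Choosing tasks by their inputs changes only constants when $m\ge2r$, but it can save exponentially many labels when $m\le r$. One score, $h(m-h)$, accounts for both cases.

Our results have three limitations. They use isotropic Gaussian inputs and a known noise level. The burn-in $t\ge Cdr^3$ comes from a crude initialization. Finally, we have not proved that the factor $\Lambda$ in the label budget is necessary, so the minimax error for $d\lesssim t\lesssim d\Lambda(N/d)$ remains open.

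## References

[1] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Statistically and computationally efficient linear meta-representation learning. NeurIPS, 2021.

[2] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[3] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[4] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[5] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[6] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

[7] E. Boursier, M. Konobeev, N. Flammarion. Trace norm regularization for multi-task learning with scarce data. COLT, 2022.

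[8] Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060.

[9] Y. Chen, S. Du, K. Jamieson. Active multi-task representation learning. ICML, 2022.

[10] M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. COLT, 2007.

[11] K. Chaudhuri, S. Kakade, P. Netrapalli, S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. NeurIPS, 2015.

[12] K. Chaudhuri, P. Jain, N. Natarajan. Active heteroscedastic regression. ICML, 2017.

[13] L. Bertinetto, J. Henriques, P. Torr, A. Vedaldi. Meta-learning with differentiable closed-form solvers. ICLR, 2019.

[14] E. Oja. Neural networks, principal components, and subspaces. Int. J. Neural Systems, 1989.

[15] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[16] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

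# Appendix

Appendix A analyzes the algorithm, and Appendix B proves the general lower bound. Together they prove Theorem 1. Appendix C proves Theorem 2 and Corollary 3.

## A Analysis of RidgeGD-S

**Proposition A.1.** *Suppose that $t\ge Cdr^3$ and*

$$
\sum_{j=1}^J\frac{b_js_j^2}{\varepsilon_j^2\,\Phi(s_j)}\le\frac{c}{dr^2}. \tag{6}
$$

*Then RidgeGD-S labels at most $t$ tasks and has error at most $\varepsilon$ with probability at least $3/4$.*

Write $\theta=U^*v$ and $\Gamma=r\,\mathbb E[\theta\theta^\top]$. Applying Minkowski's inequality over the rows of a matrix $M$, Assumption 2 gives

$$
\big(\mathbb E\|Mv\|^4\big)^{1/2}\le\sqrt\beta\,\|M\|_F^2/r. \tag{7}
$$

### A.1 The gradient of a selected task

**Lemma A.2.** *Fix an orthonormal $U$ and $s>0$ with $s^2\ge\sigma^2+\operatorname{dist}(U,U^*)^2$. For a fresh task, let $A=XU$ and let $g$ be the gradient in Algorithm 1 at scale $s$. For every event $\mathcal S$ of positive probability determined by $AA^\top$,*

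$$
\mathbb E[g\mid\mathcal S]=\frac{\mathbb E[w_s\mid\mathcal S]}{r^2}(I-UU^\top)\Gamma U,\qquad 
\mathbb E\big[\|g\|_F^2\mid\mathcal S\big]\le\frac{Cds^2}{r}\,\mathbb E[\phi_s\mid\mathcal S].
$$

*Proof.* Put $\lambda=rs^2$ and $F=A^\top(AA^\top+\lambda I)^{-1}$, so that $AF=H$. Let

$$
B=X(I-UU^\top),\qquad a=U^\top\theta,\qquad \delta=(I-UU^\top)\theta,\qquad \xi=B\delta+\sigma z .
$$

The variables $A,B,\theta,z$ are independent. We have $y=Aa+\xi$ and $\hat v=Fy$. With the residual $e=(I-H)y$, the gradient is $g=B^\top e\,\hat v^\top$.

*Mean.* Condition on $(A,\theta)$ and expand

$$
g=B^\top(I-H)(Aa+\xi)(Aa+\xi)^\top F^\top .
$$

Terms of odd degree in $(B,z)$ have mean zero. Also, $\mathbb E[B^\top(I-H)\xi]=(m-h)\delta$, and $\mathbb E[B^\top b\,\xi^\top]=\delta b^\top$ for any fixed $b\in\mathbb R^m$. Therefore

$$
\mathbb E[g\mid A,\theta]=\delta a^\top S(A),\qquad S(A)=(m-h)A^\top F^\top+A^\top(I-H)F^\top .
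$$

We have $\operatorname{tr}S(A)=w_s(A)$, and $S(AO)=O^\top S(A)O$ for orthogonal $O$. Given $\mathcal S$, the matrices $A$ and $AO$ have the same law. Hence $\mathbb E[S(A)\mid\mathcal S]=\mathbb E[w_s\mid\mathcal S]\,I/r$. The first claim follows from $\mathbb E[\delta a^\top]=(I-UU^\top)\Gamma U/r$.

*Second moment.* Again condition on $(A,\theta)$, and put $\vartheta^2=\|\delta\|^2+\sigma^2$. If $\vartheta>0$, Gaussian conditioning gives $B=\xi\delta^\top/\vartheta^2+B'$. Here $B'$ is independent of $\xi$ and has independent centered rows with covariance at most $I$. Thus

$$
\mathbb E\big[\|g\|_F^2\mid A,\theta,\xi\big]\le\big(d+\|\xi\|^2/\vartheta^2\big)\|e\|^2\|\hat v\|^2 .
$$

If $\vartheta=0$, the same holds with first factor $d$. Each factor is a nonnegative polynomial of degree at most two in a Gaussian vector, so its $L^3$ norm is at most a constant times its mean. Since $m\le d$, Hölder's inequality gives

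$$
\mathbb E\big[\|g\|_F^2\mid A,\theta\big]\le Cd\,\big(\|(I-H)Aa\|^2+\vartheta^2\|I-H\|_F^2\big)\big(\|FAa\|^2+\vartheta^2\|F\|_F^2\big). \tag{8}
$$

The singular value decomposition of $A$ shows that

$$
\|(I-H)A\|_F^2\le\lambda(m-h),\quad \|I-H\|_F^2\le m-h,\quad \|FA\|_F^2\le h,\quad \|F\|_F^2\le h/\lambda .
$$

By (7), the $L^2$ norm of $\vartheta^2$ over $\theta$ is at most $\sqrt\beta s^2$. By (7) again, the two brackets in (8) have $L^2$ norms at most $2\sqrt\beta s^2(m-h)$ and $2\sqrt\beta h/r$. Cauchy–Schwarz yields $\mathbb E[\|g\|_F^2\mid A]\le Cds^2\phi_s(A)/r$. ∎

### A.2 Initialization

**Lemma A.3.** *If $t\ge Cdr^3$, the initial $U$ satisfies $\operatorname{dist}(U,U^*)\le1/(2\sqrt r)$ with probability at least $0.95$.*

*Proof.* Let $b=2\beta+1$, $T(y)=\min\{y^2,b\}$ and $\gamma\sim\mathcal N(0,1)$. Conditioning $x$ on $y$ and integrating by parts gives

$$
\mathbb E[T(y)(xx^\top-I)\mid\theta]=2\,\mathbb E\big[\gamma^2\mathbf 1\{(\|\theta\|^2+\sigma^2)\gamma^2\le b\}\big]\,\theta\theta^\top .
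$$

The coefficient is nonnegative, and it is at least $1/3$ when $\|\theta\|^2\le2\beta$.

By (7), $\mathbb P(\|\theta\|^2>2\beta)\le1/(4\beta)$. For a unit vector $a$ in the span of $U^*$, Cauchy–Schwarz then gives

$$
\mathbb E\big[\langle a,\theta\rangle^2\mathbf 1\{\|\theta\|^2>2\beta\}\big]\le\frac1{2r}.
$$

So the top $r$ eigenvectors of $\mathbb E[T(y)xx^\top]$ span the same space as $U^*$, and the eigengap is at least $1/(6r)$.

For every unit $a$, the variable $T(y)\langle a,x\rangle^2$ is sub-exponential with norm at most $Cb$. Bernstein's inequality and a net of the sphere bound the spectral error of the sample mean by $C\sqrt{d/t}$, with probability at least $0.95$. The Davis–Kahan theorem now gives $\operatorname{dist}(U,U^*)\le Cr\sqrt{d/t}$. ∎

### A.3 Proof of Proposition A.1

*Resources.* Since $\Phi(s)\le tmr\le tdr$, rounding up at most doubles $n_j$. Thus (6), with $c$ small, gives $\sum_jb_jn_j\le t/40$, and the label budget is respected.

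Imagine extending the pool indefinitely. Each scanned task is accepted with probability $t/N$, so the iterations scan at most $N/40$ tasks in expectation. At least $N/2$ are available. The actual pool therefore runs out with probability at most $0.05$.

*One iteration.* Suppose that iteration $j$ begins with $\operatorname{dist}(U,U^*)\le\varepsilon_j$. Given the past, the accepted tasks are i.i.d. from the law conditioned on $\phi_{s_j}(XU)\ge\tau_j$. By Lemma A.2 and $W_j\ge\Phi(s_j)/t$, each block estimate has mean $\overline G=(I-UU^\top)\Gamma U$ and mean squared Frobenius error at most

$$
\frac{Cdr^3s_j^2\,t}{n_j\Phi(s_j)}\le\frac{r\varepsilon_j^2}{576},
$$

provided $C_1$ is large. Each block is therefore within $\sqrt r\varepsilon_j/12$ of $\overline G$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-b_j/8}$. In that case the triangle inequality gives $\|\widehat G-\overline G\|_F\le\sqrt r\varepsilon_j/4$.

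Put $\widetilde U=U+\widehat G/\kappa$ and $P=I-U^*U^{*\top}$. Since $U^\top\widehat G=0$, we have $\widetilde U^\top\widetilde U\succeq I$. Hence the QR step cannot increase $\|P\widetilde U\|_F$. Since $P\Gamma=0$,

$$
P\widetilde U=PU\big(I-U^\top\Gamma U/\kappa\big)+P(\widehat G-\overline G)/\kappa .
$$

Moreover, $\|PU\|_F^2=r\operatorname{dist}(U,U^*)^2\le1/2$, so $I/2\preceq U^\top\Gamma U\preceq\kappa I$. The next iterate has error at most

$$
\Big(1-\frac1{2\kappa}\Big)\varepsilon_j+\frac{\varepsilon_j}{4\kappa}=\varepsilon_{j-1}.
$$

*Conclusion.* We have $\varepsilon_J\ge q/\sqrt{2r}\ge1/(2\sqrt r)$, so Lemma A.3 starts the induction. The total failure probability is at most $0.1+2\sum_{i\ge1}(1+i)^{-6}<1/4$. ∎

### A.4 Proof of the upper bound in Theorem 1

Take $\varepsilon^2=L\sigma^2dr^2/\Phi(\sigma)$ for a large constant $L$. We verify (6).

If $\varepsilon_j\le\sigma$, then $\sigma^2\le s_j^2\le2\sigma^2$. Changing the scale from $\sigma$ to $s_j$ at most halves $h$ and increases $m-h$. Hence $\Phi(s_j)\ge\Phi(\sigma)/2$. These indices contribute at most

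$$
\sum_j\frac{4b_jq^{2j}}{Ldr^2}\le\frac{C}{Ldr^2}.
$$

The indices with $\varepsilon_j>\sigma$ satisfy $J+1-j\le C\log(e/\sigma)$, so their $b_j$ sum to at most $C\Lambda(1/\sigma)$. For each of them, $s_j^2/\varepsilon_j^2\le2$ and $s_j\in[\sigma,2]$. The hypothesis on $\Phi$ makes their contribution at most $c/(2dr^2)$. Thus (6) holds for large $L$. ∎

## B Lower bound for adaptive selection

Adaptivity enters only through the following inequality, which holds even for a selector that knows $U^*$.

**Lemma B.1.** *Let $f_1,\dots,f_N\ge0$ have a common marginal law with upper quantile function $Q$. For any random set $\mathcal T$ of at most $t$ indices,*

$$
\mathbb E\sum_{i\in\mathcal T}f_i\le N\int_0^{t/N}Q(u)\,du .
$$

*Proof.* With $\tau=Q(t/N)$, the sum is at most $t\tau+\sum_{i=1}^N(f_i-\tau)_+$. Take expectations. ∎

### B.1 The prior

Fix $\varepsilon\le1/10$ and put $D=r(d-r)$. Let $\Delta\in\mathbb R^{(d-r)\times r}$ have i.i.d. $\mathcal N(0,\nu^2)$ entries, where $\nu^2=\varepsilon^2/(d-r)$. Set

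$$
U^*=\begin{bmatrix}I\\ \Delta\end{bmatrix}(I+\Delta^\top\Delta)^{-1/2},\qquad v_i\sim\mathcal N\big(0,(I+\Delta^\top\Delta)/r\big).
$$

Since $d\ge2r$, we have $\mathbb E\|\Delta\|^2\le5\varepsilon^2$. So $\|\Delta\|\le1$ with probability at least $0.95$, and Assumption 2 holds on this event.

Write $X_i=[A_i\ B_i]$, where $A_i$ has $r$ columns, and let $M_i=A_i+B_i\Delta$. Given $\Delta$ and the inputs, the labels are independent, with

$$
\sqrt r\,y_i\sim\mathcal N(0,\Sigma_i),\qquad \Sigma_i=M_iM_i^\top+r\sigma^2I .
$$

We may fix the learner's random seed and assume that it labels a set $\mathcal T$ of exactly $t$ tasks. Let $\mathcal I(X)$ be the mutual information between $\Delta$ and the observed labels, for fixed inputs $X=(X_1,\dots,X_N)$.

**Lemma B.2.** *Let $\mathcal E$ be an event determined by $X$, with $\mathbb P(\mathcal E)\ge0.95$. If $\mathbb E[\mathbf 1_{\mathcal E}\mathcal I(X)]\le D$, then on some admissible instance the learner achieves error $c_0\varepsilon$ with probability less than $3/4$. Here $c_0>0$ is universal.*

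*Proof.* If $\|\Delta\|,\|\Delta'\|\le1$, the corresponding representations satisfy

$$
\sqrt r\operatorname{dist}(U^*,U^{*\prime})=\big\|(I+\Delta\Delta^\top)^{-1/2}(\Delta'-\Delta)(I+\Delta'^\top\Delta')^{-1/2}\big\|_F\ge\tfrac12\|\Delta-\Delta'\|_F .
$$

The function $\operatorname{dist}$ is a metric on subspaces. For a fixed output $U$, the set of $\Delta$ with $\|\Delta\|\le1$ and $\operatorname{dist}(U,U^*)\le c_0\varepsilon$ therefore lies in a ball of radius $4c_0\nu\sqrt D$. Its prior mass is at most $(4c_0\sqrt e)^D$, which is at most $e^{-10D}$ for small $c_0$.

By Fano's inequality, the success probability under the prior is at most $0.1+(D+\log2)/(10D)<0.3$. Success with probability $3/4$ on every admissible instance would make it at least $0.95\cdot\frac34$. ∎

### B.2 Proof of the lower bound in Theorem 1

**Lemma B.3.** *Let $\sigma>0$ and $N\le e^d$. The event $\mathcal E=\{\max_i\|B_i\|^2\le36d\}$ has probability at least $0.95$, and*

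$$
\mathbb E[\mathbf 1_{\mathcal E}\mathcal I(X)]\le\frac{C\varepsilon^2\Phi(\sigma)}{r\sigma^2}.
$$

*Proof.* The Gaussian operator norm bound gives $\mathbb P(\mathcal E^c)\le Ne^{-8d}$.

Fix $X$, and let $p_\Delta$ be the density of the sequence of observed labels. For each value of that sequence, apply the Gaussian log-Sobolev inequality to $\Delta\mapsto\sqrt{p_\Delta}$, as in [16]. Integrating over the sequence gives

$$
\mathcal I(X)\le\frac{\nu^2}{2}\,\mathbb E\big[\|\nabla_\Delta\log p_\Delta\|_F^2\mid X\big].
$$

Each queried index is a function of earlier labels. Thus $p_\Delta$ is a product of single-task densities, and the gradients of their logarithms are martingale differences. Writing $\mathcal F_i$ for the trace of the Fisher information of task $i$, we obtain

$$
\mathcal I(X)\le\frac{\nu^2}2\,\mathbb E\Big[\sum_{i\in\mathcal T}\mathcal F_i\ \Big|\ X\Big]. \tag{9}
$$

The Fisher information of one task in a direction $E$ is

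$$
\tfrac12\big\|\Sigma^{-1/2}(BEM^\top+ME^\top B^\top)\Sigma^{-1/2}\big\|_F^2\le2\big\|\Sigma^{-1/2}BEM^\top\Sigma^{-1/2}\big\|_F^2 .
$$

Summing over the coordinate directions gives

$$
\mathcal F_i\le2\operatorname{tr}(B_i^\top\Sigma_i^{-1}B_i)\operatorname{tr}(M_i^\top\Sigma_i^{-1}M_i)\le\frac{2\|B_i\|^2}{r\sigma^2}\,\phi_\sigma(M_i).
$$

Given $\Delta$, the matrices $A_i^*=X_iU^*$ are standard Gaussian, and

$$
A_i^*A_i^{*\top}\preceq M_iM_i^\top\preceq(1+\|\Delta\|^2)A_i^*A_i^{*\top}.
$$

It follows that $\phi_\sigma(M_i)\le(1+\|\Delta\|^2)\phi_\sigma(A_i^*)$. Lemma B.1, applied conditionally on $\Delta$, bounds the expectation of $\sum_{i\in\mathcal T}\phi_\sigma(A_i^*)$ by $\Phi(\sigma)$. Substitute these bounds into (9) and use $\nu^2d\le2\varepsilon^2$. ∎

Taking $\varepsilon^2=c\min\{1,\sigma^2dr^2/\Phi(\sigma)\}$ in Lemmas B.2 and B.3 proves (3). This completes the proof of Theorem 1. ∎

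## C Analysis for tasks with at most $r$ examples

In this appendix $m\le r$, $k=r-m+1$, and constants may depend on $r$. Define

$$
\Psi(s)=\int_0^t\frac{s^2\,du}{s^2+(u/N)^{2/k}},\qquad \psi(u)=\sigma^2+(u/N)^{2/k},\qquad G(\varepsilon)=\int_0^t\frac{\varepsilon^2\,du}{\varepsilon^2+\psi(u)} .
$$

### C.1 Evaluating the score

**Lemma C.1.** *Let $A\in\mathbb R^{m\times r}$ be standard Gaussian.*

*(a) For every fixed $Z$ and $x>0$, $\mathbb P(\varsigma(A+Z)\le x)\le Cx^k$. For $0<x\le2$, $\mathbb P(\varsigma(A)\le x)\ge cx^k$.*

*(b) For $0<s\le2$, $\Phi(s)\asymp\Psi(s)$.*

*Proof.* (a) Let $\ell_i$ be the distance from row $i$ to the span of the other rows. Then

$$
m^{-1/2}\min_i\ell_i\le\varsigma\le\min_i\ell_i .
$$

Given the other rows, $\ell_i$ is the norm of a shifted standard Gaussian vector in $\mathbb R^k$. The shift is zero when $Z=0$. Both bounds follow.

(b) We have $\phi_s(A)\le Cs^2/(s^2+\varsigma(A)^2)$. By (a), $Q_s(u)\le Cs^2/(s^2+u^{2/k})$, which gives the upper bound.

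Conversely, let $u\in(0,1]$ and $x=\max\{s,u^{1/k}\}$. By (a), for small $c_1$ the event $c_1x<\varsigma(A)\le x$ has probability at least $cu$. On this event $H$ has an eigenvalue $\eta=\varsigma^2/(\varsigma^2+rs^2)$, and

$$
\phi_s\ge\eta(1-\eta)\ge cs^2/x^2 .
$$

Hence $Q_s(cu)\ge cs^2/(s^2+u^{2/k})$. Integrate over $u\le t/N$. ∎

**Lemma C.2.** *For $t>d$, we have $d/2\le G(\rho)\le2d$. For every $L\ge1$ and $\varepsilon>0$,*

$$
G(L\varepsilon)\ge\min\{t/2,\ LG(\varepsilon)/\pi\}. \tag{10}
$$

*Proof.* Splitting the integral at $d$ gives $G(\rho)\le2d$. If $\rho^2\ge\psi(d)$, the interval $[0,d]$ contributes at least $d/2$. Otherwise $\rho^2\le\psi$ on $[d,t]$, and that interval contributes at least $d/2$.

For (10), first note that $L^2\varepsilon^2\ge\psi(t)$ implies $G(L\varepsilon)\ge t/2$. Otherwise, let $u_0<t$ solve $\psi(u_0)=L^2\varepsilon^2$, taking $u_0=0$ if $\sigma\ge L\varepsilon$.

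On $[u_0,t]$, the integrand of $G(L\varepsilon)$ is at least $L^2/2$ times that of $G(\varepsilon)$. On $[0,u_0]$, the integrand of $G(L\varepsilon)$ is at least $1/2$. There we also have $\psi(u)\ge L^2\varepsilon^2(u/u_0)^2$, so $[0,u_0]$ contributes at most $\pi u_0/(2L)$ to $G(\varepsilon)$. Combining the two intervals proves (10). ∎

### C.2 Information when the noise is below the error

As $\sigma\to0$, the expected Fisher information diverges for $k\le2$. We need a bound that does not overvalue the most singular tasks.

**Lemma C.3.** *Under the prior of Appendix B.1, if $\sigma\le\varepsilon\le(t/N)^{1/k}$, then $\mathbb E\,\mathcal I(X)\le C\Psi(\varepsilon)$.*

*Proof.* Compare with a reference experiment in which

$$
\sqrt r\,y_i\sim\mathcal N(0,\Sigma_i^0),\qquad \Sigma_i^0=A_iA_i^\top+r(\sigma^2+\varepsilon^2)I .
$$

This law does not depend on $\Delta$. The variational bound on mutual information and the chain rule give

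$$
\mathbb E\,\mathcal I(X)\le\mathbb E\sum_{i\in\mathcal T}K_i,\qquad K_i=\mathrm{KL}\big(\mathcal N(0,\Sigma_i)\,\|\,\mathcal N(0,\Sigma_i^0)\big).
$$

Drop the task index and put

$$
Z=B\Delta,\qquad \zeta=1+\|Z\|/\varepsilon,\qquad \omega=\varsigma(A)/\zeta,\qquad T=(\Sigma^0)^{-1/2}\Sigma\,(\Sigma^0)^{-1/2}.
$$

Then $2K=\operatorname{tr}T-m-\log\det T$.

Given $\Delta$, the matrix $Z$ is Gaussian with $\mathbb E\|Z\|_F^2=m\|\Delta\|_F^2$. Also, $\|\Delta\|_F^2/\varepsilon^2$ has law $\chi_D^2/(d-r)$. So each moment of $\zeta$ is bounded in terms of $r$ and its order. As $A$ is independent of $Z$, Lemma C.1(a) gives $\mathbb P(\omega\le x)\le Cx^k$.

We will use

$$
\Sigma-\Sigma^0=AZ^\top+ZA^\top+ZZ^\top-r\varepsilon^2I,
$$

$$
\|(\Sigma^0)^{-1/2}A\|\le1,\qquad \|(\Sigma^0)^{-1/2}\|\le1/\max\{\varsigma(A),\varepsilon\}. \tag{11}
$$

*Tasks with $\omega\ge8\sqrt r\varepsilon$.* By (11),

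$$
\|T-I\|\le2\varepsilon/\omega+(1+r)\varepsilon^2/\omega^2\le1/2 .
$$

Hence $K\le m\|T-I\|^2\le C\varepsilon^2/(\varepsilon^2+\omega^2)$. By Lemma B.1 and the bound on the law of $\omega$, the queried tasks of this kind contribute at most $C\Psi(\varepsilon)$.

*Tasks with $\omega<8\sqrt r\varepsilon$.* By (11), $\operatorname{tr}T\le C\zeta^2$. Corresponding singular values of $A$ and $M=A+Z$ differ by at most $\|Z\|\le\zeta\varepsilon$. Therefore $\varsigma(M)\le x:=C\zeta\varepsilon$, and

$$
-\log\det T\le m\log\big(2+C\zeta^2\varepsilon^2/\varsigma(M)^2\big).
$$

Given $Z$, Lemma C.1(a) bounds $\mathbb P(\varsigma(M)\le2^{-l}x)$ by $C2^{-lk}x^k$. Summing over $l\ge0$ gives

$$
\mathbb E\big[K\,\mathbf 1\{\omega<8\sqrt r\varepsilon\}\big]\le C\varepsilon^k\,\mathbb E\zeta^{k+2}\le C\varepsilon^k .
$$

All such tasks in the pool together contribute at most $CN\varepsilon^k$. Finally, $N\varepsilon^k\le t$, and the integrand of $\Psi(\varepsilon)$ is at least $1/2$ on $[0,N\varepsilon^k]$. So $N\varepsilon^k\le2\Psi(\varepsilon)$. ∎

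### C.3 Proof of Theorem 2

*Upper bound.* Run RidgeGD-S with $\varepsilon=L\rho$. Since $\psi(u)\ge(u/N)^2$ on $[0,t]$, we have $\rho\ge d/N$. Hence $J\le C\log(eN/d)$ and $\sum_jb_j\le C\Lambda(N/d)$.

By Lemma C.1(b), $\varepsilon_j^2\Phi(s_j)/s_j^2\asymp G(\varepsilon_j)$. By Lemma C.2, the left side of (6) is at most

$$
C\sum_jb_j\Big(\frac1t+\frac{q^j}{Ld}\Big)\le\frac{C\Lambda(N/d)}{t}+\frac{C}{Ld}.
$$

Thus (6) holds when $L$ and the constant in the hypothesis on $t$ are large. Since $r$ is fixed, that hypothesis also gives $t\ge Cdr^3$. Proposition A.1 applies.

*Lower bound.* This part needs only $t\ge5d$, which implies $\rho\le1$. Take $\varepsilon=\rho/L$ with $L\ge10$. Since $G(\rho)\le2d<t/2$, inequality (10) gives $G(\varepsilon)\le2\pi d/L$.

If $\varepsilon\le\sigma$, Lemmas B.3 and C.1(b) bound the information by

$$
C\varepsilon^2\int_0^t\frac{du}{\psi(u)}\le CG(\varepsilon).
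$$

If $\varepsilon>\sigma$, then $\varepsilon\le(t/N)^{1/k}$, because otherwise $G(\varepsilon)\ge t/3$. Lemma C.3 then bounds the information by $C\Psi(\varepsilon)\le CG(\varepsilon)$.

In both cases the bound is at most $D$ for large $L$. Lemma B.2 gives $\varepsilon^*(t,N)\ge c\rho$.

*Explicit forms.* Let $S=\int_d^tdu/\psi(u)$.

- For $k\ge3$, we have $(t-d)/\psi(t)\le S\le\min\{t/\sigma^2,\ 3t(N/t)^{2/k}\}$.
- For $k=2$, we have $S=N\log\frac{t+\sigma^2N}{d+\sigma^2N}$.
- For $k=1$, we have $S\le\min\{t/\sigma^2,\ \pi N/(2\sigma),\ N^2/d\}$. The bound $S\ge(u_1-d)/\psi(u_1)$, with $u_1=\max\{2d,\min\{t,\sigma N\}\}$, matches this up to a constant.

These give (5). ∎

### C.4 Proof of Corollary 3

For $\sigma=0$ and $t\ge2d$, restricting the integral in (4) to $[d,2d]$ gives $\rho\le(2d/N)^{1/k}$. Take $N=\lceil C'd\varepsilon^{-k}\rceil$ and $t=\lceil Cd\Lambda(N/d)\rceil$, where $C'$ is large enough that $t\le N$. The upper bound of Theorem 2 gives the first claim.

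For the second claim, suppose that the learner chooses $X_1,\dots,X_t$ before seeing any label. Rotate the prior of Appendix B.1 by an independent Haar orthogonal matrix $O\in\mathbb R^{d\times d}$, and reveal $O$ after the choice. Draw independent $m\times m$ Wishart matrices $R_i$ with $d$ degrees of freedom, and set

$$
\widetilde X_i=R_i^{1/2}(X_iX_i^\top)^{-1/2}X_iO,\qquad \widetilde y_i=R_i^{1/2}(X_iX_i^\top)^{-1/2}y_i .
$$

The rows of $(X_iX_i^\top)^{-1/2}X_iO$ form a uniformly random orthonormal frame. So each $\widetilde X_i$ is marginally standard Gaussian, and the whole collection is independent of $\Delta$. Since $\sigma=0$, the vector $\widetilde y_i$ is exactly the label vector of $\widetilde X_i$ under the unrotated prior, and it determines $y_i$.

Lemma C.3 uses only the marginal law of each input matrix. It therefore applies with $N=t$. The lower bound of Appendix C.3 shows that the error is at least $c\rho$, evaluated at $N=t$ and $\sigma=0$. If $t<5d$, we first grant the learner additional tasks.

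By (5), $\rho^2$ is then of order $d^2/t^2$ for $m=r$, of order $d/(t\log(t/d))$ for $m=r-1$, and of order $d/t$ for $m\le r-2$. Solving for $t$ gives the three bounds. ∎
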